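\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\s}{\sigma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\sc A Tournament Bound for the\\ Generalized Random Energy Model\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 1truecm

\begin{abstract}
\noindent
We give a short proof of the variational formula for the quenched pressure of the Gaussian generalized random energy model (GREM). For the lower bound, the configurations play a knockout tournament with one round for each level of the tree. The mean energy of a winner is an exact sum of expected maxima of independent Gaussians, and Jensen's inequality over the winners gives the bound. The upper bound is the classical fractional moment estimate. No second moment, concentration inequality, large deviation principle or interpolation is needed. For $N$ spins, $n$ levels and inverse temperature $\beta$, the two bounds differ by at most $\beta\sqrt{2n/N}$, with no ordering assumption on the parameters of the levels.
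\end{abstract}

\section{Introduction}

Derrida's random energy model (REM) \cite{D1} and its hierarchical generalization (GREM) \cite{D2,DG} are the simplest spin glasses with broken replica symmetry. Their pressure was obtained rigorously in \cite{Eis,OP} and \cite{CCP} respectively, and the fine structure of the GREM was described in \cite{BoKu}. Giardin\`a and Starr \cite{GS} then derived the pressure from a pair of bounds, in the spirit of the theory of the Sherrington--Kirkpatrick model. Their upper bound holds in finite volume and comes from Gaussian interpolation with Ruelle's cascades. Their lower bound is asymptotic and assumes that the critical temperatures of the levels are ordered. It combines an overlap estimate, concentration of measure, an induction on the temperature, convexity and a second interpolation.

The shortest earlier proofs that we know follow the counting method, as presented by Bolthausen and Kistler \cite{BK} and, in the language of large deviations, in \cite{DD,JR}. One counts the configurations with prescribed energies at each level. The first moment excludes some energies. For the others, one bounds the variance of the count by splitting pairs of configurations according to their overlap. The Borel--Cantelli lemma and Laplace's method then give the almost sure limit as a constrained maximum, and concentration or uniform integrability transfers it to the quenched average. This method gives information that we do not seek here, such as the large deviations of the energy levels.

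In this paper we show that the pressure can be found without counting. In the REM, cut the configuration space into blocks of $M$ points and keep only the best point of each block. This costs entropy $\ln M$ and gains the expected maximum of $M$ independent Gaussians. With the right $M$, Jensen's inequality over the retained points is asymptotically sharp, at high and low temperature alike. In the GREM we make one such selection for each level, judging each round by the Gaussians of that level \emph{alone}. The result of a round is then independent of the contestants' earlier scores, so the mean gains add exactly. The block sizes are read off from the minimizer of the upper bound. This proves both bounds of \cite{GS}, removes the ordering assumption, and gives an explicit error in finite volume (Theorem \ref{thm:main}). The argument also applies to the non-hierarchical models of \cite{BK}, which were one motivation for \cite{GS}.

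The limiting formula is known, also without the ordering assumption \cite{CCP}, and several of our ingredients are standard. Fractional moments are a classical tool for multiplicative cascades and directed polymers \cite{KP,DES,CV}, and their use for the REM is pointed out in \cite[Remark 3]{GS}. The duality between the constrained maximum and a Parisi-type minimum is developed in much greater generality in \cite{BK2}. Our estimate of a Gaussian maximum uses a convexity device from the theory of order statistics \cite{vZ}. Tournament selection is familiar from genetic algorithms. Its closest relative in the present setting is the greedy strategy, which follows the best branch at each level; see \cite[Section 1.2]{K} and \cite{AM}. What we have not found in the literature is the tournament bound of Lemma \ref{lem:tournament}, which is sharp in the limit for all temperatures and all parameters.

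Section 2 explains the idea on the REM. Section 3 contains the proof for the GREM, and depends on Section 2 only through Lemma \ref{lem:max}. That lemma is proved in Appendix A. Appendix B gives the extension to non-hierarchical models, which is not needed for the main theorem.

\section{REM}

Let $\Sigma_N=\{-1,+1\}^N$ and let $X(\s)$, $\s\in\Sigma_N$, be independent standard Gaussians. The Hamiltonian is $H_N(\s)=-\sqrt{N/2}\,X(\s)$; the minus sign does not affect its law. For $\beta\ge0$ the partition function and the quenched pressure are
\begin{equation}\label{eq:pressure}
Z_N=\sum_{\s\in\Sigma_N}e^{-\beta H_N(\s)},\qquad P_N(\beta)=\frac1N\,\E\ln Z_N .
\end{equation}
Put $b=\beta\sqrt{N/2}$, $\beta_c=2\sqrt{\ln2}$, and
\[
\Q(\beta)=\begin{cases}\ln2+\beta^2/4,&\beta\le\beta_c,\\ \beta\sqrt{\ln2},&\beta\ge\beta_c.\end{cases}
\]

\subsection{Upper bound}

For $0<m\le1$ and nonnegative numbers $z_r$ one has
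\begin{equation}\label{eq:subadd}
\Big(\sum\nolimits_r z_r\Big)^m\le\sum\nolimits_r z_r^m .
\end{equation}
With Jensen's inequality this gives
\[
\E\ln Z_N\le\frac1m\ln\E Z_N^m\le\frac{N\ln2}{m}+\frac{mb^2}{2}.
\]
Taking $m=1$ if $\beta\le\beta_c$, and $m=\beta_c/\beta$ otherwise, we obtain $P_N(\beta)\le\Q(\beta)$.

\subsection{Lower bound}

Let $\mu(M)$ be the expected maximum of $M$ independent standard Gaussians. We need one elementary estimate, proved in Appendix A.

\begin{lemma}\label{lem:max}
For every integer $M\ge1$ we have $\mu(M)\ge\sqrt{2\ln(2M)}-2$. In particular, if $\ell\ge0$ and $L=\lfloor \ell/\ln2\rfloor$, then $\mu(2^L)\ge\sqrt{2\ell}-2$.
\end{lemma}

Let $0\le\ell\le N\ln2$ and $L=\lfloor\ell/\ln2\rfloor$. Cut $\Sigma_N$ into $2^{N-L}$ blocks $B$ of size $2^L$, and keep only the largest term of $Z_N$ in each block. By convexity of the exponential,
\[
\ln Z_N\ge(N-L)\ln2+\frac{b}{2^{N-L}}\sum_B\max_{\s\in B}X(\s).
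\]
Taking expectations,
\[
\E\ln Z_N\ge(N-L)\ln2+b\,\mu(2^L)\ge N\ln2-\ell+b\sqrt{2\ell}-2b .
\]
For $\ell=\min\{b^2/2,\,N\ln2\}$ the right side equals $N\Q(\beta)-2b$. Hence, for all $N$ and all $\beta\ge0$,
\[
\Q(\beta)-\beta\sqrt{2/N}\le P_N(\beta)\le\Q(\beta).
\]

\section{The Generalized Random Energy Model}

\subsection{Set-up and statement}

Fix positive integers $K_1,\dots,K_n$ with sum $N$, and positive reals $a_1,\dots,a_n$ with sum $1$. Write $\kappa_i=K_i/N$, $N_0=0$ and $N_i=K_1+\dots+K_i$. Let $X_i(u)$, for $1\le i\le n$ and $u\in\Sigma_{N_i}$, be independent standard Gaussians. For $\s\in\Sigma_N$ we abbreviate $X_i(\s)=X_i(\s_1,\dots,\s_{N_i})$. The GREM Hamiltonian is
\begin{equation}\label{eq:H}
H_N(\s)=-\sqrt{\frac N2}\,\sum_{i=1}^n\sqrt{a_i}\,X_i(\s).
\end{equation}
Its partition function $Z_N$ and pressure $P^{(n)}_N=P_N^{(n)}(\beta;\boldsymbol a,\boldsymbol\kappa)$ are defined as in (\ref{eq:pressure}). Let
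\begin{equation}\label{eq:Q}
\Q^{(n)}=\Q^{(n)}(\beta;\boldsymbol a,\boldsymbol\kappa)=\inf_{0<m_1\le\dots\le m_n<1}\ \sum_{i=1}^n\Big[\frac{\kappa_i\ln2}{m_i}+\frac{\beta^2}{4}\,a_im_i\Big].
\end{equation}
By continuity, allowing the value $1$ for the $m_i$ does not change the infimum.

\begin{theorem}\label{thm:main}
For all parameters as above and all $\beta\ge0$,
\begin{equation}\label{eq:main}
\Q^{(n)}-\beta\sqrt{\frac{2n}{N}}\ \le\ P_N^{(n)}\ \le\ \Q^{(n)} .
\end{equation}
In particular, $P_N^{(n)}\to\Q^{(n)}$ as $N\to\infty$ with $n,\boldsymbol a,\boldsymbol\kappa$ fixed. If moreover $\kappa_1/a_1\le\dots\le\kappa_n/a_n$, then with $\beta_i^*=\beta_c\sqrt{\kappa_i/a_i}$,
\begin{equation}\label{eq:explicit}
\Q^{(n)}=\sum_{i:\,\beta_i^*\le\beta}\frac{a_i}{2}\,\beta\beta_i^*+\sum_{i:\,\beta_i^*>\beta}\frac{a_i}{4}\big(\beta^2+(\beta_i^*)^2\big).
\end{equation}
\end{theorem}

Formula (\ref{eq:explicit}), which is the form of the limit in \cite{GS}, is immediate from (\ref{eq:Q}). The $i$th summand there is $\frac{a_i}4[(\beta_i^*)^2/m_i+\beta^2m_i]$. It is minimized over $(0,1]$ at $m_i=\min\{1,\beta_i^*/\beta\}$, read as $1$ if $\beta=0$. Under the ordering assumption these minimizers are nondecreasing, hence admissible.

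It remains to prove (\ref{eq:main}). We use the notation
\[
k_i=K_i\ln2,\qquad b_i=\beta\sqrt{Na_i/2},\qquad W_i(\s)=\sum_{j\le i}b_jX_j(\s),
\]
so that $W_0=0$ and $Z_N=\sum_\s e^{W_n(\s)}$. In the variables $x_i=1/m_i$, (\ref{eq:Q}) becomes
\begin{equation}\label{eq:F}
N\Q^{(n)}=\min_{x_1\ge\dots\ge x_n\ge1}F(x),\qquad F(x)=\sum_{i=1}^n\Big[k_ix_i+\frac{b_i^2}{2x_i}\Big].
\end{equation}
The minimum is attained because $F$ is continuous and $F(x)\ge x_1\ln2$.

\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
If $x_1\ge\dots\ge x_n\ge1$, then $\E\ln Z_N\le F(x)$.
\end{proposition}

\begin{proof}
Let $m_i=1/x_i$ and $m_0=0$. For a positive random variable $Y$ put $\Lambda_m(Y)=m^{-1}\ln\E Y^m$ for $m>0$, and $\Lambda_0(Y)=\E\ln Y$. By Jensen's inequality, $\Lambda_m(Y)$ is nondecreasing in $m\ge0$.

Define the partition functions of the subtrees by $Y_n=1$ and
\[
Y_{i-1}(u)=\sum_{v\in\Sigma_{K_i}}e^{b_iX_i(u,v)}\,Y_i(u,v),\qquad u\in\Sigma_{N_{i-1}} ,
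\]
so that $Y_0=Z_N$. Each $Y_i(\cdot)$ is independent of the field $X_i$, and its law does not depend on its argument. Thus (\ref{eq:subadd}) gives $\E Y_{i-1}^{m_i}\le2^{K_i}e^{m_i^2b_i^2/2}\,\E Y_i^{m_i}$, and therefore
\[
\Lambda_{m_{i-1}}(Y_{i-1})\le\Lambda_{m_i}(Y_{i-1})\le k_ix_i+\frac{b_i^2}{2x_i}+\Lambda_{m_i}(Y_i).
\]
Sum over $i$ and use $\Lambda_{m_n}(Y_n)=0$.
\end{proof}

\subsection{Lower bound}

In the next lemma, $I_i$ is the set of spins that are decided in round $i$ of the tournament. It may be empty.

\begin{lemma}[Tournament bound]\label{lem:tournament}
Let $I_1,\dots,I_n$ be disjoint sets with $I_i\subseteq\{1,\dots,N_i\}$, and let $L_i=|I_i|$. Then
\[
\E\ln Z_N\ge N\ln2+\sum_{i=1}^n\big[\,b_i\,\mu(2^{L_i})-L_i\ln2\,\big].
\]
\end{lemma}

\begin{proof}
An \emph{$i$-block} is a subset of $\Sigma_N$ obtained by fixing all the spins outside $I_1\cup\dots\cup I_i$. We choose a \emph{winner} $w(B)\in B$ in each block, by induction on $i$. A $0$-block consists of one configuration, which is its winner. An $i$-block $B$ splits, according to the spins in $I_i$, into $(i-1)$-blocks $B_1,\dots,B_M$, where $M=2^{L_i}$. Its winner is the configuration with the largest value of $X_i$ among $w(B_1),\dots,w(B_M)$.

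Condition on the fields $X_1,\dots,X_{i-1}$. This fixes the $M$ contestants $w(B_r)$. Any two of them differ at some site of $I_i\subseteq\{1,\dots,N_i\}$, so their scores $X_i(w(B_r))$ are independent standard Gaussians. Hence there is almost surely no tie, each contestant wins with probability $1/M$, and the winning score has mean $\mu(M)$. That is,
\[
\E\big[W_i(w(B))\,\big|\,X_1,\dots,X_{i-1}\big]=\frac1M\sum_{r=1}^MW_{i-1}(w(B_r))+b_i\,\mu(M).
\]
By induction, $\E W_n(w(B))=\sum_ib_i\,\mu(2^{L_i})$ for every $n$-block $B$.

There are $R=2^{N-L_1-\dots-L_n}$ such blocks, and they are disjoint. By convexity of the exponential,
\[
\ln Z_N\ge\ln\sum_Be^{W_n(w(B))}\ge\ln R+\frac1R\sum_BW_n(w(B)).
\]
Taking expectations proves the lemma.
\end{proof}

We now choose the sizes of the rounds.

\begin{proposition}\label{prop:lower}
If $x$ is a minimizer in (\ref{eq:F}), then $\E\ln Z_N\ge F(x)-\beta\sqrt{2nN}$.
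\end{proposition}

\begin{proof}
Put $\ell_i=b_i^2/(2x_i^2)$, so that $\partial_iF(x)=k_i-\ell_i$. Two variations of $x$ preserve the constraints in (\ref{eq:F}). The first adds the same $t\ge0$ to $x_1,\dots,x_i$. Its derivative at $t=0$ must be nonnegative, so
\begin{equation}\label{eq:room}
\ell_1+\dots+\ell_i\le N_i\ln2,\qquad 1\le i\le n.
\end{equation}
The second replaces every $x_i$ by $x_i+t(x_i-1)$, with $|t|<1$. Its derivative must vanish, so $\sum_i(k_i-\ell_i)x_i=\sum_i(k_i-\ell_i)$. Since $2\ell_ix_i=b_i\sqrt{2\ell_i}$, it follows that
\begin{equation}\label{eq:value}
F(x)=\sum_i\big[(k_i-\ell_i)x_i+2\ell_ix_i\big]=N\ln2+\sum_i\big[\,b_i\sqrt{2\ell_i}-\ell_i\,\big].
\end{equation}

Let $L_i=\lfloor\ell_i/\ln2\rfloor$. Take $I_1$ to be the first $L_1$ sites, $I_2$ the next $L_2$ sites, and so on. By (\ref{eq:room}), $I_i\subseteq\{1,\dots,N_i\}$. Lemmas \ref{lem:tournament} and \ref{lem:max} and identity (\ref{eq:value}) give
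\[
\E\ln Z_N\ge N\ln2+\sum_i\big[\,b_i(\sqrt{2\ell_i}-2)-\ell_i\,\big]=F(x)-2\sum_ib_i .
\]
Finally, $2\sum_ib_i=\beta\sqrt{2N}\sum_i\sqrt{a_i}\le\beta\sqrt{2nN}$.
\end{proof}

Propositions \ref{prop:upper} and \ref{prop:lower} give (\ref{eq:main}), and Theorem \ref{thm:main} is proved.

\begin{remark}
If each $I_i$ is confined to the $i$th group of $K_i$ spins, Lemma \ref{lem:tournament} yields in the limit the pressure of $n$ independent REMs. This is the lower bound of \cite{GS}. We need no ordering assumption because round $i$ may also use spins that the earlier rounds left free.
\end{remark}

\begin{remark}
It is shown in \cite{GS} that the bound produced by a Ruelle cascade with parameters $0<m_1<\dots<m_n<1$ lies between $P_N^{(n)}$ and the sum in (\ref{eq:Q}). So (\ref{eq:main}) also gives the asymptotic optimality of these bounds. Moreover, the error in (\ref{eq:main}) does not depend on $\boldsymbol a$ or $\boldsymbol\kappa$, so at fixed $\beta$ we have $P_N^{(n)}-\Q^{(n)}\to0$ whenever $n=o(N)$. We do not claim that the order of the error is optimal.
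\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:max}: The Gaussian maximum}

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. The ratio $\Phi(t)/\varphi(t)=\int_0^\infty e^{tu-u^2/2}\,du$ increases with $t$, so $\ln\Phi$ is concave. Let $X^*$ be the maximum of $M$ independent standard Gaussians, and let $\mu=\E X^*\ge0$. Since $\Phi(X^*)^M$ is uniform on $(0,1)$, Jensen's inequality gives
\[
1-\Phi(\mu)\le-\ln\Phi(\mu)\le-\E\ln\Phi(X^*)=\frac1M .
\]
On the other hand, since $\int_0^1\varphi(u)\,du=0.341\ldots$,
\[
1-\Phi(\mu)\ge\int_0^1\varphi(\mu+u)\,du\ge\frac13\,e^{-\mu^2/2-\mu}.
\]
Hence $2\ln(2M)\le\mu^2+2\mu+2\ln6\le(\mu+2)^2$, which is the first assertion. The second follows because $\ln(2\cdot2^L)\ge\ell$. \hfill$\square$

\section{Non-hierarchical models}

Let $J_1,\dots,J_n$ be nonempty sets with union $\{1,\dots,N\}$. In (\ref{eq:H}), now let $X_i(\s)=X_i(\s|_{J_i})$, where the $X_i(u)$, for $1\le i\le n$ and $u\in\{-1,+1\}^{J_i}$, are independent standard Gaussians. Models of this kind were introduced in \cite{BK}; the GREM is the case $J_i=\{1,\dots,N_i\}$. Keep $a_i$ and $b_i$ as before. For $x\in[1,\infty)^n$ put
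\[
T(x)=\ln2\sum_{s=1}^N\ \max_{i:\,s\in J_i}x_i,\qquad G(x)=T(x)+\sum_{i=1}^n\frac{b_i^2}{2x_i}.
\]
The function $G$ is continuous and at least $(\ln2)\max_ix_i$, so it attains its minimum.

\begin{proposition}
For all $\beta\ge0$, $\ \min G-\beta\sqrt{2nN}\le\E\ln Z_N\le\min G$.
\end{proposition}

\begin{proof}
Let $x$ minimize $G$. Relabel the fields so that $x_1\ge\dots\ge x_n$, and relabel the sites so that $J_1\cup\dots\cup J_i=\{1,\dots,N_i\}$ for some $N_1\le\dots\le N_n$. With $K_i=N_i-N_{i-1}\ge0$ we have $G(x)=F(x)$. The field $X_i$ depends only on the first $N_i$ spins. Flipping any fixed set of spins preserves the joint law of the fields, so the law of $Y_i(u)$ still does not depend on $u$. The proof of Proposition \ref{prop:upper} therefore applies unchanged and gives the upper bound.

For the lower bound, note that the proof of Lemma \ref{lem:tournament} works for any disjoint sets $I_i\subseteq J_i$. Put $\ell_i=b_i^2/(2x_i^2)$ and $L_i=\lfloor\ell_i/\ln2\rfloor$. For $A\subseteq\{1,\dots,n\}$ let $J_A=\bigcup_{i\in A}J_i$. Adding $t\ge0$ to the $x_i$ with $i\in A$ raises $T$ by at most $t|J_A|\ln2$. Minimality thus gives $\sum_{i\in A}\ell_i\le|J_A|\ln2$, and so $\sum_{i\in A}L_i\le|J_A|$.

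Hall's theorem \cite{H} states that a finite list of sets has distinct representatives if, for every $r$, any $r$ entries of the list have at least $r$ elements in their union. Apply it to the list in which each $J_i$ occurs $L_i$ times. This gives disjoint sets $I_i\subseteq J_i$ with $|I_i|=L_i$.

Under the variation $x_i\mapsto x_i+t(x_i-1)$, $|t|<1$, the value of $T$ becomes $T(x)+t(T(x)-N\ln2)$. Minimality gives $T(x)-N\ln2=\sum_i\ell_i(x_i-1)$. Hence $G(x)=T(x)+\sum_i\ell_ix_i$ equals the right side of (\ref{eq:value}), and we conclude as in Proposition \ref{prop:lower}.
\end{proof}

Splitting $[1,\infty)^n$ according to the order of the coordinates shows that $\min G$ is the smallest of $n!$ expressions of the form (\ref{eq:F}), in which $K_i=0$ is allowed. The proposition is thus a finite-volume form, at each fixed $\beta$, of the result of \cite{BK} that the pressure is the least pressure of a coarse-grained GREM. That paper also shows that one coarse-graining serves for all $\beta$, which we do not reprove.

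\end{document}
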